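# On Dimension-Free Regret for Online Convex Optimization with $k$ Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In top-$k$ online convex optimization, a learner places $k$ centers in the unit ball of $\mathbb R^d$, is shown a convex $1$-Lipschitz function, and pays its smallest value on the centers. Online $k$-median and $k$-means are special cases. For $k=1$, the optimal regret after $T$ rounds is $\Theta(\sqrt T)$ in every dimension. Bubeck, Rabani and Sellke [SODA 2021] asked whether a dependence on $d$ can also be avoided for $k\ge2$. We settle this problem.

1. The optimal dimension-free regret is $\Theta\big((k\log k)^{1/3}T^{2/3}\big)$ for $k\ge 2$ and $T\ge k\log k$. Sublinear regret is thus possible in any dimension, but the $\sqrt T$ rate is lost as soon as there are two centers.
2. More precisely, for all $k\ge 2$, all $T$ and all $d\ge C\log k$, the minimax regret is, up to absolute constants,
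$$\min\left\{T,\ (k\log k)^{1/3}T^{2/3},\ (d\log k)^{1/4}\sqrt{kT}\right\}.$$
3. For $k$-median and for strongly convex losses, regret $\tilde O(\sqrt{kT})$ is achievable in any dimension.

## 1 Introduction

A main attraction of online convex optimization is that its guarantees do not depend on the dimension: gradient descent has regret $O(\sqrt T)$ against arbitrary convex Lipschitz losses on a Euclidean ball [21]. In many tasks the learner keeps several candidates and is charged only for the best one. It chooses a set $S_t$ of $k$ points, sees a convex function $f_t$, and pays $\min_{x\in S_t}f_t(x)$. Its total cost is compared with that of the best fixed set of $k$ points. The choice $f_t(x)=\|x-p_t\|$ gives online $k$-median, and $f_t(x)=\|x-p_t\|^2$ gives online $k$-means. If $f_t$ is the loss of a linear predictor on one task, the learner maintains $k$ models and each task uses the model that suits it best.

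Bubeck, Rabani and Sellke [4] introduced this problem as top-$k$ action regret minimization. A minimum of convex functions is not convex, and they showed that vanishing regret requires both randomization and intractable computation. Vanishing regret is nevertheless possible in any fixed dimension, since exponential weights over a fine net gives $O(\sqrt{kdT\log T})$. For linear losses they obtained a bound of order $\sqrt{kT}$ in any dimension. They left the general case open.

> Can $k\ge2$ centers be learned against arbitrary convex Lipschitz losses with sublinear regret that is independent, or almost independent, of the dimension?

We determine the minimax regret. Our results are as follows.

- Regret $O((k\log k)^{1/3}T^{2/3})$ is achievable in every dimension, and regret $O((d\log k)^{1/4}\sqrt{kT})$ is achievable in dimension $d$ (Theorem 5.1).
- For $d\ge C\log k$, no algorithm beats the smallest of these two bounds and the trivial bound $T$ by more than a constant factor, even on i.i.d. losses (Theorem 5.4). In particular, no bound of the form $\sqrt T\operatorname{polylog}(d,T)$ holds for $k=2$.
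- For $k$-median the regret is $O(\sqrt{kT}\log^{3/2}T)$ in every dimension. The same holds for $\alpha$-strongly convex losses with an extra factor $\alpha^{-1/2}$ (Theorem 5.1).

These are statements about regret only. Our algorithms take exponential time.

### 1.1 Related work

The closest work is [4]. We know of no earlier sublinear dimension-free bound for general convex losses, and of no lower bound growing faster than $\sqrt T$. It is shown in [4] that strong convexity does not improve on the $\sqrt T$ rate when $k>1$. By our results it does help in high dimension, where it lowers the exponent from $2/3$ to $1/2$.

Cohen-Addad et al. [12] give dimension-dependent regret bounds for online $k$-means. Hebbar et al. [16] study efficient online learning of $k$-median solutions with a multiplicative approximation factor. For i.i.d. data, Bucarelli et al. [5] prove an excess risk bound of $\tilde O(\sqrt{k/n})$ for $k$-median, of which our third result is the adversarial counterpart. Sequential complexities [18] give regret bounds for many nonconvex problems. They rest on uniform convergence, which fails for convex Lipschitz losses in high dimension even when $k=1$ [19, 14].

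Several of our tools have precedents. Experts indexed by the mistakes of a conservative learner are due to Ben-David, Pál and Shalev-Shwartz [3], and Hanneke et al. [15] use them in the absence of uniform convergence. Bucarelli et al. [5] let each solution greedily select few inputs and enumerate all selections at every scale of a chaining argument. Our nets are built in this way too, but approximate costs from one side only. Chaining by trees of expert algorithms appears in [10, 9], and multiplicative weights relative to a baseline in [13]. Carmon, Livni and Yehudayoff [8] bound the variance of a nonnegative remainder by its mean in stochastic convex optimization, and we use the same principle. Our lower bound uses the random convex functions of Feldman [14] and dual certificates from compressed sensing [6, 7].

## 2 Preliminaries

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, let $\Pi$ be the projection onto $B$, and let $a_+=\max\{a,0\}$. Logarithms are natural unless a base is shown, and hidden constants are absolute. Throughout,
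$$\lambda:=1+\log k .$$

A *loss* is a convex $1$-Lipschitz function $f:B\to\mathbb R$. At each $x\in B$ it has a subgradient of norm at most $1$, and we fix one, denoted $\nabla f(x)$. A *solution* is a tuple $S\in B^k$. Its cost in round $t$ is $\mathrm{cost}_t(S)=\min_{x\in S}f_t(x)$. Any two costs in the same round differ by at most $2$.

A learner chooses $S_t$ from $f_1,\dots,f_{t-1}$ and its own randomness. Its regret on a sequence $f_1,\dots,f_T$ is
$$\mathbb E\sum_{t=1}^T\mathrm{cost}_t(S_t)-\min_{S\in B^k}\sum_{t=1}^T\mathrm{cost}_t(S).$$
We write $\mathrm{Reg}(k,d,T)$ for the infimum over learners of the supremum over sequences. Upper bounds extend to adversaries that see the past plays, by redrawing all internal randomness in each round.

For $\alpha\in(0,1]$, a loss is *$\alpha$-curved* if its subgradients can be fixed so that
$$f(x)>f(u)\quad\Longrightarrow\quad\langle\nabla f(x),x-u\rangle\ge\tfrac12\big(f(x)-f(u)\big)+\tfrac\alpha2\|x-u\|^2 .$$
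Every $\alpha$-strongly convex loss is $\alpha$-curved. The $k$-median loss $f(x)=\|x-p\|$ with $p\in B$ is $\frac12$-curved, because $f(x)\le2$ and
$$\Big\langle \frac{x-p}{\|x-p\|},\,x-u\Big\rangle=\frac{f(x)^2-f(u)^2+\|x-u\|^2}{2f(x)} .$$

A *strategy* $A$ is a deterministic learner, and $\mathrm{cost}_t(A)$ is the cost of its play in round $t$. Its *excess* over a solution $S$ is
$$\mathrm{exc}(A,S):=\sum_{t=1}^T\big(\mathrm{cost}_t(A)-\mathrm{cost}_t(S)\big)_+ .$$

**Definition 2.1 (One-sided nets).** An $(\varepsilon,H)$-net for a class of losses is a random set $\mathcal N$ of at most $\exp(H)$ strategies such that, for every sequence of $T$ losses from the class and every solution $S$,
$$\mathbb E\min_{A\in\mathcal N}\mathrm{exc}(A,S)\le\varepsilon T .$$

We use two known results from high-dimensional probability.

**Lemma 2.2 (Šidák [20]).** If $(Y_1,\dots,Y_n)$ is a centered Gaussian vector and $\delta>0$, then $\Pr[\max_t|Y_t|<\delta]\ge\prod_t\Pr[|Y_t|<\delta]$.

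**Lemma 2.3 (Restricted isometries, see [2]).** For $1\le m\le M$ there is a $D\times M$ matrix $V$ with $D=O(m\log(eM/m))$ such that $\frac12\|z\|\le\|Vz\|\le2\|z\|$ whenever $z$ has at most $m$ nonzero entries.

We also use the estimate $\sum_{i\le m}\binom ni\le(en/m)^m$, valid for real $0<m\le n$.

## 3 Outline and technical contribution

Fix a center $u$ of the optimal solution. Run gradient descent with step size $\varepsilon$, but take a step only when the iterate is worse than $u$ by more than $\varepsilon$. There are at most $\varepsilon^{-2}$ steps. The learner does not know $u$, but it can enumerate the rounds in which steps are taken. This gives a net with $H=\tilde O(k\varepsilon^{-2})$. Exponential weights over this net has regret $\varepsilon T+\tilde O(\sqrt{kT}/\varepsilon)$, which is of order $T^{3/4}$ at best.

**Chaining with one-sided nets.** Ordinary chaining needs strategies at consecutive scales to have similar costs. Here a strategy is rarely much worse than the comparator, but it may be much better. We therefore distinguish two cases. If the rounds in which it is better outweigh the others, it beats the comparator, and it suffices to compete with that strategy. Otherwise its absolute differences from the comparator sum to $O(\varepsilon T)$, and so do their squares.

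Scale $\varepsilon$ then contributes $\sqrt{\varepsilon HT}$ to the regret, in place of the usual $\varepsilon\sqrt{HT}$. Balancing against $\varepsilon T$ gives $T^{2/3}$. For curved losses only $O(1/\varepsilon)$ steps are needed, and each scale contributes $\tilde O(\sqrt{kT})$.

**Nets of optimal size.** Allowing steps only in $k\varepsilon^{-2}$ sampled rounds gives $H=O(k\lambda\varepsilon^{-2})$, with no factor $\log T$. Once $\lambda\varepsilon^{-2}$ exceeds $d$, we compress the list of steps further, using the Gaussian measure of the comparators consistent with it. The dominant scale is then $\varepsilon=\sqrt{\lambda/d}$, which explains the fourth root of the dimension.

**Why the square root is lost.** Convex functions can take independent random values at exponentially many well-separated points. With one center this causes no regret, because an average of those points is cheaper than the points themselves. With several centers, linear losses can penalize averaging, since the centers do better when they are spread out. For $\exp(\Theta(s\lambda))$ candidate points per center, the penalty is of order $s^{-1/2}$. Random convex functions can therefore appear in an $s^{-1/2}$ fraction of the rounds while all candidates remain optimal in expectation. The luckiest candidates in hindsight gain $s^{1/4}\sqrt{k\lambda T}$.

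## 4 Tools from online learning

The algorithm Prod with rate $\eta$ starts with weight $1$ on each of $N$ options. In round $t$ it uses the normalized weights $\pi_t$. After seeing the losses $z_t(o)$, it multiplies the weight of option $o$ by $1-\eta z_t(o)$.

**Lemma 4.1 (Cesa-Bianchi, Mansour and Stoltz [11]).** If $|\eta z_t(o)|\le\frac12$ for all $t$ and $o$, then every option $o$ satisfies
$$\sum_t\mathbb E_{o'\sim\pi_t}z_t(o')\le\sum_t\big(z_t(o)+\eta z_t(o)^2\big)+\frac{\log N}{\eta}.$$

A tree of copies of Prod turns one-sided nets into a learner. The proof of the next lemma is in Appendix A.

**Lemma 4.2 (One-sided chaining).** Let $J\ge0$ and $\varepsilon_j=36^{-j}$. Suppose that a class of losses has an $(\varepsilon_j,H_j)$-net for $j=1,\dots,J$, where $1\le H_1\le\dots\le H_J\le\varepsilon_JT$. Then some learner has, on every sequence from the class, regret at most
$$\varepsilon_JT+90\sum_{j=1}^J\sqrt{\varepsilon_jH_jT}.$$

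## 5 Regret bounds for convex losses and $k$-median

We first state the upper bounds and reduce them to bounds on nets. The lower bound follows in Section 5.3.

**Theorem 5.1.** For all $k,d,T\ge1$,
$$\mathrm{Reg}(k,d,T)=O\left(\min\left\{T,\ (k\lambda)^{1/3}T^{2/3},\ (d\lambda)^{1/4}\sqrt{kT}\right\}\right).\tag{1}$$
If all losses are $\alpha$-curved, some learner has regret
$$O\left(\sqrt{kT/\alpha}\,\log^{3/2}(eT)\right).\tag{2}$$

**Lemma 5.2.** There is an absolute constant $C_0\ge289$ such that the following holds for all $\varepsilon\in(0,1]$.

(a) If $\varepsilon^2T\ge C_0k$, the class of all losses has an $(\varepsilon,H(\varepsilon))$-net with
$$H(\varepsilon)=C_0k\min\left\{\lambda\varepsilon^{-2},\ d^{2/3}\lambda^{1/3}\varepsilon^{-2/3}\right\}.$$

(b) Let $H'(\varepsilon)=32k\log(eT)/(\alpha\varepsilon)$. If $H'(\varepsilon)\le\varepsilon T$, the $\alpha$-curved losses have an $(\varepsilon,H'(\varepsilon))$-net.

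*Proof of Theorem 5.1.* Keeping all centers at the origin gives regret at most $T$. Let $U$ be either of the other two terms in (1). We may assume $\sqrt{C_0}\,U\le T$, and then $U\ge\sqrt{kT}$ in both cases. Let $J\ge 0$ be the largest integer with $\varepsilon_J\ge\sqrt{C_0}\,U/T$. Then $\varepsilon_JT=O(U)$, and Lemma 5.2(a) applies at every $\varepsilon_j$ with $j\le J$. Put $H_j=H(\varepsilon_j)$.

Suppose $U=(k\lambda)^{1/3}T^{2/3}$. Then $H_J\le C_0k\lambda\varepsilon_J^{-2}\le\varepsilon_JT$, and
$$\sum_{j\le J}\sqrt{\varepsilon_jH_jT}=O\big(\sqrt{k\lambda T/\varepsilon_J}\big)=O(U).$$

Suppose $U=(d\lambda)^{1/4}\sqrt{kT}$, and put $\varepsilon_*=\sqrt{\lambda/d}$. Then
$$\varepsilon H(\varepsilon)T=C_0U^2\min\left\{\varepsilon_*/\varepsilon,\ (\varepsilon/\varepsilon_*)^{1/3}\right\}.$$
The minimum is at most $1$, so $H_J\le\varepsilon_JT$. The terms $\sqrt{\varepsilon_jH_jT}$ decay geometrically on both sides of $\varepsilon_*$, so they sum to $O(U)$. In both cases Lemma 4.2 gives regret $O(U)$.

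For (2), let $U=\sqrt{32kT\log(eT)/\alpha}$ and assume $U\le T$. Let $J$ be the largest integer with $\varepsilon_J\ge U/T$. Then $H'(\varepsilon_j)\le\varepsilon_jT$ for $j\le J$. There are $O(\log(eT))$ terms in the sum of Lemma 4.2, and each equals $U$. ∎

### 5.1 General convex losses

We begin with one center and a short sequence of losses, which will later be a sample of the full sequence.

**Lemma 5.3.** Let $\delta\in(0,1]$, $n=\lceil k/\delta^2\rceil$ and $\rho=\lambda/(d\delta^2)$. There is a set of $\exp(O(d\min\{\rho,\rho^{1/3}\}))$ one-center strategies for $n$ rounds with the following property. To each $u\in B$ and each sequence $f_1,\dots,f_n$ one can assign points $x_1,\dots,x_n\in B$ such that

(i) $x_t$ is a function of $u$ and $f_1,\dots,f_{t-1}$ only;

(ii) $\sum_{t}(f_t(x_t)-f_t(u)-15\delta)_+\le1/\delta$;

(iii) some strategy in the set plays $x_1,\dots,x_n$ on this sequence.

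*Proof.* Bits $y_1,\dots,y_n$ define iterates by
$$x_1=0,\qquad g_t=\nabla f_t(x_t),\qquad x_{t+1}=\Pi(x_t-\delta y_tg_t).$$
Put $r_t(w)=\langle g_t,x_t-w\rangle$. Given $u$, we use the bits
$$y_t=1\iff r_t(u)\ge(2l_t-1)\delta .\tag{3}$$
The level $l_t\in\{1,\dots,8\}$ is specified below as a function of $f_1,\dots,f_t$ and $y_1,\dots,y_{t-1}$. This gives (i).

If $y_t=1$, then $r_t(u)\ge\delta$, and so
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\delta r_t(u)+\delta^2\le\|x_t-u\|^2-\delta r_t(u).$$
Hence $\sum_{t:y_t=1}r_t(u)\le1/\delta$, and at most $m:=\delta^{-2}$ bits equal $1$. If $y_t=0$, then $r_t(u)<15\delta$. By convexity $f_t(x_t)-f_t(u)\le r_t(u)$, and (ii) follows. It remains to choose the levels and prove (iii).

*The case $\rho\le1$.* Take $l_t=1$, and use one strategy for each bit string with at most $m$ ones. As $n\le2km$, there are at most $(2ek)^m\le\exp(2\lambda m)=\exp(2d\rho)$ of them.

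*The case $\rho>1$.* We assign probabilities to bit strings sequentially, so that every string arising from (3) has probability at least $\exp(-O(d\rho^{1/3}))$. Let $\mu=N(0,I/d)$ and $\Lambda=\lambda+\log\rho$. Then
$$\Lambda\le\lambda\rho,\qquad m\lambda/\rho=d,\qquad ne^{-\Lambda}\le d .\tag{4}$$

We maintain a set $K_t$, starting from $K_1=\mathbb R^d$. After seeing $f_t$, define for $l=0,\dots,8$
$$c_l=\min\big\{\Lambda,\ -\log\mu\big(r_t\ge2l\delta\mid K_t\big)\big\}.$$
By (4), any two of the nine numbers $c_l+\lambda/\rho$ have ratio at most $2\rho^2$. So some $l\in\{1,\dots,8\}$ satisfies
$$c_l+\lambda/\rho\le2\rho^{1/4}\,(c_{l-1}+\lambda/\rho).\tag{5}$$
Let $l_t$ be the least such $l$. Give the bit $1$ conditional probability $q_t=\exp(-c_{l_t})$, and set
$$K_{t+1}=\begin{cases}K_t\cap\{r_t\ge2(l_t-1)\delta\}&\text{if }y_t=1,\\ K_t\cap\{r_t<2l_t\delta\}&\text{if }y_t=0.\end{cases}$$
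If $\mu(K_t)=0$, use $l_t=1$ and $q_t=\frac12$ instead. None of these definitions refers to $u$.

Now fix $u$ and the losses, and follow the bits (3). Every $K_t$ then contains $u+Z$, where
$$Z=\{z:|\langle g_t,z\rangle|<\delta\text{ for all }t\le n\}.$$
In particular, every $K_t$ has positive measure. Since $Z$ is symmetric,
$$\mu(u+Z)=e^{-d\|u\|^2/2}\int_Z\cosh(d\langle u,z\rangle)\,\mu(\mathrm dz)\ge e^{-d/2}\mu(Z).$$
Let $\nu=N(0,\sigma^2I)$ with $\sigma^2=\delta^2/(2\Lambda)$. By (4), $1/(2\rho^2)\le d\sigma^2\le1$. Comparing densities gives $\mu(Z)\ge(2\rho^2)^{-d/2}\nu(Z)$. Lemma 2.2, the Gaussian tail bound and (4) give $\nu(Z)\ge(1-e^{-\Lambda})^n\ge e^{-2d}$. Writing $\beta_t=-\log\mu(K_{t+1}\mid K_t)\ge0$, we conclude that
$$\sum_t\beta_t=-\log\mu(K_{n+1})\le d(3+\log\rho).\tag{6}$$

If $y_t=1$, then $c_{l_t-1}\le\beta_t$, so (5) gives
$$-\log q_t\le2\rho^{1/4}(\beta_t+\lambda/\rho).$$
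If $y_t=0$, then
$$-\log(1-q_t)=\max\{\beta_t,-\log(1-e^{-\Lambda})\}\le\beta_t+2e^{-\Lambda}.$$
There are at most $m$ ones. By (4) and (6), the whole string has probability at least $e^{-h}$, where
$$h=2\rho^{1/4}d(4+\log\rho)+2d=O(d\rho^{1/3}).$$

Arithmetic decoding turns these probabilities into strategies. Let $N=\lceil e^h\rceil$. For each $\omega\in\{0,\frac1N,\dots,\frac{N-1}N\}$, one strategy maintains a half-open interval containing $\omega$, initially $[0,1)$. After round $t$, it splits the interval into parts of relative lengths $1-q_t$ and $q_t$, labeled $0$ and $1$. It keeps the part containing $\omega$ and uses its label as $y_t$. The final interval belonging to the string (3) has length at least $1/N$, so it contains some $\omega$. That strategy plays $x_1,\dots,x_n$. ∎

*Proof of Lemma 5.2(a).* Let $\delta=\varepsilon/17$ and $n=\lceil k/\delta^2\rceil$, so that $n\le T$. Pad the sequence with zero losses and split it into $n$ consecutive blocks of length $b=\lceil T/n\rceil\le2\delta^2T/k$. Sample one round uniformly from each block, independently.

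A strategy from Lemma 5.3 is run on the sampled losses. It holds its point fixed during a block and is shown the sampled loss when the block ends. Let $\mathcal N$ consist of all $k$-tuples of such strategies. For large enough $C_0$, its size is at most $\exp(H(\varepsilon))$.

Fix $S=(u^1,\dots,u^k)$. Let $x^i_\tau$ be the point that Lemma 5.3 assigns to $u^i$ in block $\tau$. By (iii), some $A\in\mathcal N$ plays these points. For $t$ in block $\tau$,
$$\big(\mathrm{cost}_t(A)-\mathrm{cost}_t(S)\big)_+\le15\delta+\sum_{i=1}^k\big(f_t(x^i_\tau)-f_t(u^i)-15\delta\big)_+ .$$
By (i), $x^i_\tau$ is independent of the round sampled in block $\tau$. The expected sum of the $i$-th summand over a block is therefore $b$ times its expected value in the sampled round. By (ii),
$$\mathbb E\,\mathrm{exc}(A,S)\le15\delta T+kb/\delta\le17\delta T=\varepsilon T.\qquad∎$$

### 5.2 $k$-median and strongly convex losses

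Curvature reduces the number of steps, as it does for minimum enclosing balls [1]. We use the step sizes of [17].

*Proof of Lemma 5.2(b).* A set of rounds defines a one-center strategy. It starts at $0$, and after the $i$-th round of the set it moves from $x$ to
$$\Pi\Big(x-\frac{2}{\alpha(i+1)}\nabla f_t(x)\Big).$$
Given $u$, include round $t$ in the set exactly when $f_t(x)>f_t(u)+\varepsilon/2$ at the current point $x$. Let $D_i$ be the distance to $u$ before the $i$-th step. Curvature gives
$$D_{i+1}^2\le\frac{i-1}{i+1}D_i^2-\frac{\varepsilon}{\alpha(i+1)}+\frac4{\alpha^2(i+1)^2}.$$
Multiply by $i(i+1)$ and sum over the $m$ steps taken. The distances telescope, leaving $m(m+1)\varepsilon/(2\alpha)\le4m/\alpha^2$. Thus $m\le m_0:=8/(\alpha\varepsilon)$.

Take all $k$-tuples of strategies whose sets have at most $m_0$ elements. There are at most $(T+1)^{km_0}\le\exp(H'(\varepsilon))$ of them. For any $S$, one of them exceeds the cost of $S$ by more than $\varepsilon/2$ in at most $km_0$ rounds. Its excess is at most $\varepsilon T/2+2km_0$. This is at most $\varepsilon T$, since $4km_0\le H'(\varepsilon)\le\varepsilon T$. ∎

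### 5.3 A matching lower bound

**Theorem 5.4.** There is an absolute constant $C$ such that, for all $k\ge2$, $d\ge C\log k$ and $T\ge1$,
$$\mathrm{Reg}(k,d,T)=\Omega\left(\min\left\{T,\ (k\lambda)^{1/3}T^{2/3},\ (d\lambda)^{1/4}\sqrt{kT}\right\}\right).$$

The candidate centers will be indexed by words over $\mathbb Z_k$. We first embed the words in low dimension so that affine functions can test their symbols.

**Lemma 5.5.** Let $r\ge1$. For some $D\le C_1r\lambda$, with $C_1$ absolute, there are points $u_a$ in the unit ball of $\mathbb R^D$, for $a\in\mathbb Z_k^r$, and affine functions $\varphi_{b,c}$, for $(b,c)\in[r]\times\mathbb Z_k$, such that

(i) $\varphi_{b,c}(u_a)=1$ if $a_b=c$, and $\varphi_{b,c}(u_a)\le0$ otherwise;

(ii) any sum of $i\le r$ of these functions with distinct indices is $8\sqrt{ri}$-Lipschitz.

*Proof.* Apply Lemma 2.3 with $M=rk$ and $m=\min\{65r,M\}$. Call the columns $v_{b,c}$. Fix a word $a$, let $I=\{(b,a_b):b\in[r]\}$, and let $z\in\mathbb R^M$.

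Following [7], sort the coordinates outside $I$ by decreasing $|z_i|$, and cut them into groups $I_1,I_2,\dots$ of size $64r$, the last possibly smaller. Then $\|z_{I_{l+1}}\|\le\|z_{I_l}\|_1/(8\sqrt r)$. Therefore
$$\tfrac12\|z_I\|\le\|Vz_{I\cup I_1}\|\le\|Vz\|+\frac{\|z_{I^c}\|_1}{4\sqrt r}.$$
Since $\sum_{i\in I}z_i\le\sqrt r\|z_I\|$, we get
$$\sum_{i\in I}z_i-\tfrac12\|z_{I^c}\|_1\le2\sqrt r\,\|Vz\|.$$
The left side is the minimum of $\langle z,y\rangle$ over the box $\{y:y_i=1\text{ on }I,\ |y_i|\le\frac12\text{ off }I\}$. The right side is its maximum over $\{V^\top w:\|w\|\le2\sqrt r\}$. These compact convex sets cannot be strictly separated, so they share a point $V^\top w$. Set
$$u_a=\frac{w}{2\sqrt r},\qquad\varphi_{b,c}(x)=4\sqrt r\,\langle v_{b,c},x\rangle-1.$$
Property (i) follows from the choice of $w$, and (ii) from the upper bound in Lemma 2.3. ∎

Call a $k$-tuple of words *complete* if in every position it contains all $k$ symbols.

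**Lemma 5.6.** For every $s\ge1$ there are sets $\mathcal W_j\subseteq\mathbb Z_k^{2s}$, for $j\in\mathbb Z_k$, such that

(i) every word of $\mathcal W_j$ starts with $s$ copies of $j$;

(ii) distinct words of $\mathcal W=\bigcup_j\mathcal W_j$ differ in at least $s/32$ positions;

(iii) the set $\mathcal T$ of complete tuples in $\prod_j\mathcal W_j$ has at least $k^{ks/4}$ elements.

*Proof.* A Hamming ball of radius $s/32$ in $\mathbb Z_k^s$ has at most $(32ek)^{s/32}\le k^{s/4}$ elements. Greedy selection gives a code with distance at least $s/32$ and at least $k^{3s/4}$ words. For each $j$, translate this code by an independent uniform vector and prepend $s$ copies of $j$.

There are $(k!)^s\ge k^{ks/2}$ complete tuples of words of length $s$. Each lies in the product of the translates with probability at least $k^{-ks/4}$. Some choice of translations therefore satisfies (iii). ∎

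*Proof of Theorem 5.4.* Let $s_0$ be a sufficiently large absolute integer, and choose $C$ so that $d\ge2C_1s_0\lambda$. Assume first that $T\ge T_0:=\lceil s_0^{3/2}k\lambda\rceil$, and set
$$s=\left\lfloor\min\left\{\frac d{2C_1\lambda},\ \Big(\frac T{k\lambda}\Big)^{2/3}\right\}\right\rfloor\ge s_0,\qquad\gamma=\frac1{64},\qquad p=\frac{\gamma}{32\sqrt s}.$$
It suffices to prove a lower bound of $\Omega(s^{1/4}\sqrt{k\lambda T})$.

**The distribution.** Apply Lemma 5.5 with $r=2s$, regarding $\mathbb R^D$ as a subspace of $\mathbb R^d$, and take the words of Lemma 5.6. Let $Q=\operatorname{conv}\{u_a:a\in\mathcal W\}$. Define
$$\psi_a=\gamma-1+\frac1{2s}\sum_{b=1}^{2s}\varphi_{b,a_b},\qquad\chi_j=1-\frac1s\sum_{b=1}^s\varphi_{b,j}.$$
For distinct $a,a'\in\mathcal W$ we have $\psi_a(u_a)=\gamma$ and $\psi_a(u_{a'})\le0$. Also, $\chi_j(u_a)=0$ for $a\in\mathcal W_j$, and $\chi_j(u_a)\ge1$ for $a\in\mathcal W\setminus\mathcal W_j$. In particular, $\chi_j\ge0$ on $Q$.

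In each round, independently, draw a function $F$ as follows.

- With probability $1-p$, draw $(b,c)$ uniformly and take the *cover request* $F=(1-\varphi_{b,c})/\sqrt s$.
- With probability $p$, draw $j$ uniformly and independent uniform bits $\xi_a\in\{0,1\}$ for $a\in\mathcal W_j$. Take the *spike request of type $j$*,
$$F=\max\Big\{\chi_j,\ \max_{a\in\mathcal W_j:\ \xi_a=1}\psi_a\Big\}.$$

By Lemma 5.5(ii), each $\psi_a$ is $8$-Lipschitz, and each $F$ is convex and $12$-Lipschitz. The loss of the round is
$$f=\tfrac1{24}\big(F+12\operatorname{dist}(\cdot,Q)\big),$$
which is convex and $1$-Lipschitz.

**Lemma 5.7.** Every solution has expected cost at least $p\gamma/48$.

*Proof.* Projecting a center onto $Q$ does not increase $f$. We may therefore assume that the centers are $x_i=\sum_a\pi_i(a)u_a$ for distributions $\pi_i$ on $\mathcal W$. Let $\Delta_i=1-\max_a\pi_i(a)$ and $\bar\Delta=\frac1k\sum_i\Delta_i$.

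*Cover requests.* Let $m_i(b,c)=\Pr_{a\sim\pi_i}[a_b=c]$. Then $\varphi_{b,c}(x_i)\le m_i(b,c)$. Using $\max_im_i\le\frac12(1+\sum_im_i^2)$, and drawing $a,a'$ independently, we obtain
$$\sum_{b,c}\Big(1-\max_im_i(b,c)\Big)\ge\frac12\sum_i\Big(2s-\sum_{b,c}m_i(b,c)^2\Big)=\frac12\sum_i\mathbb E_{a,a'\sim\pi_i}\big|\{b:a_b\ne a'_b\}\big|.$$
The two words are distinct with probability at least $\Delta_i$, so this is at least $\gamma s\sum_i\Delta_i$. There are $2sk$ pairs $(b,c)$. Hence
$$\mathbb E\big[\min_iF(x_i)\mid\text{cover}\big]\ge\frac{\gamma\bar\Delta}{2\sqrt s}.\tag{7}$$

*Spike requests.* These are nonnegative on $Q$. Say that center $i$ serves type $j$ if $\pi_i(\mathcal W_j)>\frac12$. On a request of type $j$, a center that does not serve $j$ pays at least $\chi_j(x_i)\ge\frac12\ge\gamma$. So a type served by no center costs at least $\gamma$.

A type $j$ served only by center $i$ costs at least $\gamma/2-8\Delta_i$ in expectation. This is trivial if $\Delta_i\ge\frac12$. Otherwise the most likely word $a$ under $\pi_i$ belongs to $\mathcal W_j$, and $\|x_i-u_a\|\le2\Delta_i$. With probability $\frac12$ we have $\xi_a=1$, and then $F(x_i)\ge\psi_a(x_i)\ge\gamma-16\Delta_i$.

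There are $k$ centers and $k$ types, and each center serves at most one type. So the unserved types are at least as numerous as those served more than once. Averaging over types gives
$$\mathbb E\big[\min_iF(x_i)\mid\text{spike}\big]\ge\frac\gamma2-8\bar\Delta.\tag{8}$$
Since $(1-p)\gamma/(2\sqrt s)\ge8p$, inequalities (7) and (8) give $\mathbb E\min_iF(x_i)\ge p\gamma/2$. On $Q$ we have $f=F/24$, which proves the lemma. ∎

**The best solution in hindsight.** The losses are i.i.d., so by Lemma 5.7 any learner pays at least $p\gamma T/48$ in expectation. For $(a^j)_j\in\mathcal T$, the solution $(u_{a^j})_j$ pays nothing on cover requests, because the tuple is complete. On a spike request of type $j$ it pays at most $\gamma\xi_{a^j}/24$.

For $a\in\mathcal W_j$, let $X_a$ be the sum of $1-2\xi_a$ over all spike requests of type $j$. The expected number of spike requests is $pT$. The expected regret is therefore at least
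$$\frac\gamma{48}\,\mathbb E\max_{(a^j)\in\mathcal T}\sum_jX_{a^j}.\tag{9}$$

Condition on the number $n_j$ of requests of each type. The $X_a$ are then independent sums of uniform signs. Let $L=k^s$ and $W=\lfloor L^{1/8}/2\rfloor$, so that $\log W=\Omega(\lambda s)$.

We choose a tuple one word at a time. At step $j$, let $\mathcal T'$ be the set of tuples consistent with the earlier choices. Partition it into at most $L$ classes according to the $j$-th word.

- If some class has size at least $|\mathcal T'|/(2W)$, choose such a class without looking at the variables of type $j$.
- Otherwise, more than $W$ classes have size at least $|\mathcal T'|/(2L)$, since the smaller ones make up at most half of $\mathcal T'$. Fix $W$ of them and choose the one whose word has the largest $X_a$. Call this step *free*.

A step of the first kind shrinks $\mathcal T'$ by a factor of at most $2W\le L^{1/8}$. A free step shrinks it by at most $2L\le L^2$. The size falls from at least $L^{k/4}$ to $1$, so there are always at least $k/16$ free steps.

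The variables of type $j$ are independent of the earlier steps. A step of the first kind thus contributes $0$ in conditional expectation. A free step contributes $M(n_j)\ge0$, where $M(n)$ is the expected maximum of $W$ independent sums of $n$ signs. For $n\ge1$ we have the standard estimate
$$M(n)\ge\tfrac1{12}\sqrt{nh},\qquad h=\min\{n,\lfloor\log_{11}(W-1)\rfloor\}.\tag{10}$$
To verify it, split the signs into $h$ groups of size at least $n/(2h)$. By symmetry and the Paley–Zygmund inequality, a group sums to at least half the square root of its size with probability at least $3/32>1/11$. Thus each full sum reaches $\sqrt{nh/8}$ with probability at least $1/(W-1)$. With probability at least $\frac14$, the first sum is nonpositive and one of the others reaches this value. The first sum has mean zero and never exceeds the maximum, which gives (10).

Each $n_j$ is binomial with mean $\bar n=pT/k\ge\gamma\lambda s/32$. For large $s_0$ this mean is at least $256$, so Chebyshev's inequality gives $\Pr[n_j<\bar n/2]\le1/64$. By Markov's inequality, with probability at least $\frac12$ at most $k/32$ types have $n_j<\bar n/2$. In that event, at least $k/32$ free steps have $M(n_j)=\Omega(\sqrt{\bar n\lambda s})$ by (10). Hence (9) is
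$$\Omega\big(k\sqrt{\bar n\lambda s}\big)=\Omega\big(s^{1/4}\sqrt{k\lambda T}\big),$$
as required.

**Short horizons.** The bound just proved gives $\mathrm{Reg}(k,d,T_0)=\Omega(T_0)$. For $T<T_0$, restarting a learner every $T$ rounds, and padding with zero losses, shows that $\mathrm{Reg}(k,d,T_0)\le\lceil T_0/T\rceil\,\mathrm{Reg}(k,d,T)$. Thus $\mathrm{Reg}(k,d,T)=\Omega(T)$. ∎

## 6 Conclusion and open problems

Top-$k$ online convex optimization is learnable with no dependence on the dimension, and the optimal exponent of $T$ is $2/3$ for every $k\ge2$. Our bounds match up to absolute constants in all three parameters whenever $d\ge C\log k$.

For smaller $d$, the centers can form a fine net of the ball, and we have not determined the dependence on $k$ in that range. We also do not know whether the logarithmic factors in $T$ are necessary for $k$-median. Finally, it would be useful to know which conditions on the losses, besides linearity and curvature, restore a dimension-free $\sqrt T$ rate.

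## A Proof of Lemma 4.2

Let $A_0$ keep all centers at the origin. Then $\mathrm{exc}(A_0,S)\le T=\varepsilon_0T$ for every $S$, which settles the case $J=0$. For $J\ge1$, draw the nets $\mathcal N_1,\dots,\mathcal N_J$ and condition on them. Set
$$\eta_j=\frac1{30}\sqrt{\frac{H_j}{\varepsilon_jT}}.$$
The hypotheses give $\eta_{j+1}\ge6\eta_j$ and $\eta_J\le1/30$. Hence $\sum_j\eta_j\le1/25$.

**The learner.** Form the tree whose nodes at depth $j$ are the sequences $v=(A_0,A_1,\dots,A_j)$ with $A_i\in\mathcal N_i$ for $i\ge1$. Write $\ell_t(v)=\mathrm{cost}_t(A_j)$. Each node runs a randomized learner, whose expected cost in round $t$ we denote by $a_t(v)$.

A leaf plays its last strategy. A node $v$ at depth $j-1<J$ chooses among the following options: follow the learner of one of its children, or stop and play its own last strategy. Put
$$r_t(c)=a_t(c)-\ell_t(v)\quad\text{for a child }c,\qquad r_t(\text{stop})=0.$$
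The node runs Prod with rate $\eta_j$ on the losses $z_t=r_t+\eta_jr_t^2$. All these quantities are known once $f_t$ is revealed. Our learner is the one at the root.

**Regret along a path.** Let $b_t(v)=a_t(v)-\ell_t(v)$. For $v$ at depth $j-1<J$, define
$$\Phi(v)=\sum_t\big(b_t(v)+\eta_jb_t(v)^2\big).$$
At a leaf $b_t=0$, and we put $\Phi=0$.

Since $|r_t|\le2$, we have $|\eta_jz_t|\le\frac12$ and $z_t^2\le2r_t^2$. The logarithm of the number of options is at most $2H_j$. Moreover, $b_t(v)$ is the average of $r_t$ under the weights of Prod. Jensen's inequality and Lemma 4.1 give, for every option $o$,
$$\Phi(v)\le\sum_t\big(r_t(o)+3\eta_jr_t(o)^2\big)+\frac{2H_j}{\eta_j}.$$
For the option of stopping, this reads $\Phi(v)\le2H_j/\eta_j$. For a child $c$, write $r_t(c)=b_t(c)+D_t$ with $D_t=\ell_t(c)-\ell_t(v)$. We use $r_t(c)^2\le2b_t(c)^2+2D_t^2$, together with $6\eta_j\le\eta_{j+1}$ if $c$ is not a leaf. This gives
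$$\Phi(v)\le\Phi(c)+\sum_t\big(D_t+6\eta_jD_t^2\big)+\frac{2H_j}{\eta_j}.$$

Fix any path $A_0,\dots,A_J$, and let $V_j=\sum_t(\mathrm{cost}_t(A_j)-\mathrm{cost}_t(A_{j-1}))^2$. Follow the path to any depth $i\in\{0,\dots,J\}$ and stop there. As $\sum_tb_t(\mathrm{root})\le\Phi(\mathrm{root})$, we obtain
$$\sum_ta_t(\mathrm{root})\le\sum_t\mathrm{cost}_t(A_i)+\sum_{j=1}^J\Big(6\eta_jV_j+\frac{2H_j}{\eta_j}\Big).\tag{11}$$

**Choosing the path and the depth.** Let $S$ be an optimal solution. For $j\ge1$, let $A_j$ minimize the excess over $S$ within $\mathcal N_j$. For $0\le j\le J$, put
$$P_j=\mathrm{exc}(A_j,S),\qquad G_j=\sum_t\big(\mathrm{cost}_t(S)-\mathrm{cost}_t(A_j)\big).$$
Choose $i$ to maximize $G_i$, and call the maximum $G$. For every $j$,
$$\sum_t\big|\mathrm{cost}_t(A_j)-\mathrm{cost}_t(S)\big|=2P_j+G_j\le2P_j+G .$$
Costs in one round differ by at most $2$, so the triangle inequality gives $V_j\le4(P_j+P_{j-1}+G)$. By (11), the regret conditional on the nets is at most
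$$-G\Big(1-24\sum_{j=1}^J\eta_j\Big)+\sum_{j=1}^J\Big(24\eta_j(P_j+P_{j-1})+\frac{2H_j}{\eta_j}\Big).$$
The factor multiplying $-G$ lies in $[0,1]$, and $-G\le-G_J\le P_J$. The first term is therefore at most $P_J$.

Finally, take the expectation over the nets. We have $\mathbb EP_j\le\varepsilon_jT$ and $\varepsilon_{j-1}=36\varepsilon_j$. The regret is thus at most
$$\varepsilon_JT+\Big(\frac{24\cdot37}{30}+60\Big)\sum_{j=1}^J\sqrt{\varepsilon_jH_jT}\le\varepsilon_JT+90\sum_{j=1}^J\sqrt{\varepsilon_jH_jT}.\qquad∎$$
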